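# ONE FIXED TWIST AND TWO SCALAR MAPS REACH EVERY BOUNDED NOISE RATIO, IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen generator keeps every image event within factors $[\ell,u]$ of its base probability when the density ratio of its initial noise lies in $[\ell,u]$. RATIO (Anonymous, 2027) builds invertible transforms that stay inside this band. We ask how much depth is needed to reach all of it, including the reward optimum. The answer is three blocks, with no approximation error, in every dimension $D\ge3$. Two blocks are monotone maps of the noise norm. Between them is a smooth, Gaussian-preserving rotation conditioned on the norm. This rotation is the same for all targets, and its speed has a bound independent of $D$. Smooth targets give smooth blocks with polynomial condition numbers. Three is optimal for continuous blocks of these types: two suffice with a measurable rotation, but some smooth targets force that rotation to be discontinuous everywhere. The proof rests on a second result, that a bounded number of sparse rotations have a spectral gap in $SO(D)$ uniformly in $D$. We also give an explicit parametrization that respects the band for every parameter value and approximates every target at a dimension-free rate.

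## 1 INTRODUCTION

Noise-space alignment keeps a text-to-image model frozen and changes the Gaussian noise it receives. RATIO adds a guarantee: the new noise density stays between $\ell$ and $u$ times the Gaussian density, so no set of images disappears or takes over (Anonymous, 2027). That paper identifies the best reward available in this band. Its trained transforms realize 60–74% of the estimated optimal gain at the default setting, and it attributes the remainder to the finite transform. This leaves open whether any transform of bounded depth can reach the optimum.

Existing results give either exactness or small depth. The Knothe–Rosenblatt map is exact, but uses one conditional scalar map per coordinate, which is 65,536 maps for Stable Diffusion 3.5. Shallow coupling flows approximate general targets, with condition numbers that diverge as the error vanishes (Koehler et al., 2021).

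Our starting point is that a scalar can select a rotation. Let the norm of the noise determine which rotation is applied to its direction. Reweighting the norm then routes probability between directions, along the edges of a graph on the sphere. If this graph is an expander, every bounded demand can be met exactly. A second reweighting of the norm completes the transport.

Our contributions are (i) an exact three-block representation of every distribution in the band, with a target-independent middle block and dimension-free bounds; (ii) a proof that three continuous blocks are necessary, although two measurable ones suffice; (iii) expanding sets of bounded size in all the groups $SO(D)$; and (iv) a parametrization in which the band holds by construction.

## 2 Related Work

**Expressivity of invertible transforms.** Triangular maps (Rosenblatt, 1952) and flows of vector fields (Moser, 1965) transport densities exactly, using $D$ scalar maps or a continuum of steps. Universality theorems for coupling flows concern approximation (Teshima et al., 2020; Koehler et al., 2021; Draxler et al., 2024), as do the recent constructions of Geshkovski & Ruiz-Balet (2026) and Rehman & Friesecke (2026). Heat flow gives Lipschitz maps onto regular perturbations of the Gaussian (Neeman, 2022; Fathi et al., 2023), without a finite factorization. We know of no earlier exact representation of the whole band by a bounded number of conditional scalar maps and a fixed smooth rotation.

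**Expanding sets of rotations.** Margulis (1980), Sullivan (1981), and Drinfeld (1984) found finite sets of rotations with a spectral gap in each dimension $D\ge3$. Those results treat one dimension at a time. Kassabov (2007) obtained a uniform size and gap for alternating groups, and we deduce the analogue for $SO(D)$ from his theorem. Generating a large product group from a few conjugacy classes is an idea of Alon et al. (2001), and our second-moment step resembles the method of Knabe (1988).

**Exact redistribution.** The closest use of expansion is by Grabowski et al. (2022), who build measurable equidecompositions of sets from a spectral gap. Their maps cut sets into pieces, whereas ours transport densities and can be smooth. The duality in Lemma 8 is the classical criterion for bounded functions with given marginals (Kellerer, 1961). Our two-block result iterates the purification of Dvoretzky et al. (1951). It satisfies infinitely many linear constraints, where theorems of Hobby–Rice type satisfy finitely many (Lazarev & Lieb, 2013).

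## 3 Reaching every distribution within fixed probability factors

**Setup.** Fix $D\ge3$ and $0<\ell<1<u$. Put $\kappa=u/\ell$ and $\gamma=\mathcal N(0,I_D)$. A Borel function $f:\mathbb R^D\to[\ell,u]$ with $\int f\,d\gamma=1$ is an *admissible ratio*. We seek an invertible $T$ with $T_\#\gamma=f\gamma$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Matrix norms are operator norms.

**From noise to rays.** Let $F$ be the distribution function of $|Z|$ for $Z\sim\gamma$. Describe $z\ne0$ by
$$\theta=z/|z|\in\mathbb S^{D-1},\qquad t=F(|z|)\in(0,1).$$
In these coordinates $\gamma=\sigma\otimes dt$, where $\sigma$ is the uniform probability on the sphere. The *ray average* of a ratio $f$ is $\int_0^1f(\theta,t)\,dt$. It is the density of the direction under $f\gamma$.

**Smoothness.** For a skew-symmetric matrix $X$, let $L_X\varphi(\theta)=\frac{d}{ds}\varphi(e^{sX}\theta)|_{s=0}$. Define
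$$|\varphi|_j=\sup_{\|X_1\|,\dots,\|X_j\|\le1}\|L_{X_1}\cdots L_{X_j}\varphi\|_\infty .$$
These seminorms are rotation invariant, and $|\varphi|_1$ is the Lipschitz constant on the sphere. For a function of $(\theta,t)$ we also take the supremum over $t$. A ratio is *smooth* if it is $C^\infty$ away from the origin and all these seminorms are finite.

## 4 A noise transform with three blocks

We use two kinds of invertible block, both fixing the origin:
$$K(\theta,t)=(\theta,S_\theta(t)),\qquad W(\theta,t)=(R(t)\theta,t).$$
In a *radial block* $K$, each $S_\theta$ is an increasing homeomorphism of $[0,1]$, Borel in $\theta$. In a *twist* $W$, the path $R:[0,1]\to SO(D)$ is Borel. Every twist preserves $\gamma$. These are polar versions of RATIO's CDF maps and conditional rotations.

### 4.1 Radial blocks reduce the problem to two marginals

A radial block can turn a positive ratio into any other with the same ray averages (Lemma 7). A twist turns the ratio $h(\theta,t)$ into $h(R(t)^{-1}\theta,t)$. Let $g$ be the ray average of the target. The composition $K_2\circ W\circ K_1$ therefore reaches the target once we find a positive $h$ with
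$$\int_0^1h(\theta,t)\,dt=1,\qquad \int_0^1h(R(t)^{-1}\theta,t)\,dt=g(\theta).\tag{1}$$
The first block creates $h$, the twist gives the direction its correct law, and the last block corrects each ray.

### 4.2 A spectral gap makes the marginals exactly attainable

If $R(t)$ were Haar distributed for uniform $t$, then $h(\theta,t)=g(R(t)\theta)$ would solve (1). A smooth path has Haar measure zero, so this choice is unavailable. Consider instead
$$A\varphi(\theta)=\int_0^1\varphi(R(t)\theta)\,dt.\tag{2}$$
Lemma 8 shows that (1) is exactly solvable whenever $A$ has small enough norm on mean-zero functions in $L^2(\sigma)$. The required norm does not depend on $D$.

### 4.3 A bounded number of rotations gives a gap in every dimension

A path that visits $N$ rotations needs length only $\pi N$. It therefore suffices to find a dimension-free number of rotations whose average has small norm. We use a few permutations of the coordinates and a few half-turns, each applied to many coordinate triples at once. A function that is nearly invariant under these is nearly invariant under every parallel layer of $\lfloor D/3\rfloor$ Givens rotations. We show that this forces it to be nearly constant.

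### 4.4 What three blocks reach and why two fall short

Proofs are in Appendices A–D.

**Theorem 1 (Three blocks reach the whole band).** *For every $\varepsilon\in(0,1/2]$ there is a smooth path $R:[0,1]\to SO(D)$ with*
$$\sup_t\|R'(t)\|\le(\kappa/\varepsilon)^C$$
*whose twist $W$ has the following property. For every admissible ratio $f$ there are radial blocks $K_1,K_2$ such that*
$$(K_2\circ W\circ K_1)_\#\gamma=f\gamma .$$
*They can be chosen so that:*

*(a) Both intermediate laws have ratios in $[(1-\varepsilon)\ell,(1+\varepsilon)u]$, and all scalar maps $S_\theta$ have slopes in $[1/(2\kappa),2\kappa]$.*

*(b) If $f$ is smooth, all three blocks are $C^\infty$ diffeomorphisms away from the origin. They and their inverses are Lipschitz on $\mathbb R^D$ with constant at most $(D\kappa M/\varepsilon)^C$, where $M=\max\{1,|f|_1,|f|_2\}$.*

The parameter $\varepsilon$ controls only the intermediate laws. The final law is exact already at $\varepsilon=1/2$. Some regularity assumption in (b) is unavoidable, because a density bounded above and below need not admit any bi-Lipschitz transport (Burago & Kleiner, 1998; McMullen, 1998).

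**Theorem 2 (Two blocks).**

*(a) For every admissible $f$ there are a Borel twist $W$, depending on $f$, and a radial block $K$ with $(W\circ K)_\#\gamma=f\gamma$.*

*(b) There is a smooth admissible $f$ for which the path $R$ in every such representation is discontinuous at every point of $(0,1)$. This $f$ has no representation in the order $K\circ W$.*

Adjacent blocks of the same kind merge into one. Hence three is the least number of continuous blocks that reaches all smooth admissible ratios, even if the twist may depend on the target.

**Theorem 3 (Expanding rotations in every dimension).** *For every $D\ge3$ there is a set $\Sigma\subset SO(D)$ with $I\in\Sigma$ and $|\Sigma|\le C$ such that*
$$\Big\|\frac1{|\Sigma|}\sum_{U\in\Sigma}\pi(U)\Big\|\le1-c$$
*for every continuous unitary representation $\pi$ of $SO(D)$ without nonzero invariant vectors. Each element of $\Sigma$ is a permutation matrix or is block diagonal with blocks of size at most three.*

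The blocks in Theorem 1 depend on the target globally. For training, one wants a formula that can be evaluated locally and never leaves the band.

**Proposition 4 (The band holds for every parameter).** *Let $W$ be the twist constructed for Theorem 1. An explicit rule assigns to every Borel $\varphi:\mathbb R^D\to[\ell,u]$ a transform $T_\varphi=K_2\circ W\circ K_1$ whose output ratio lies in $[\ell,u]$. The transform, its inverse, and its exact density at a point depend on $\varphi$ along at most $(\kappa/\varepsilon)^C$ rays. If $\int\varphi\,d\gamma=1$, the output law is within total variation distance $\varepsilon$ of $\varphi\gamma$.*

## 5 Consequences for reward alignment

Fix a prompt, and let $G$ be the frozen generator, with image law $P=G_\#\gamma$.

**Corollary 5 (The reward optimum is attained).** *Every image law $Q$ with $\ell P\le Q\le uP$ equals $(G\circ K_2\circ W\circ K_1)_\#\gamma$ for some radial blocks. The same $W$ serves all generators with latent dimension $D$, all prompts, and all rewards. In particular, three blocks attain the optimum in Proposition 2 of Anonymous (2027).*

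*Proof.* Apply Theorem 1 to $f=(dQ/dP)\circ G$. □

Thus any weight fine-tuning that satisfies the event bounds has an exact three-block counterpart in noise space. Acting on the norm matters here, because additional RATIO blocks cannot replace it.

**Proposition 6 (Depth alone does not suffice).** *Every RATIO transform $T$ with upper factor $u$, of any depth and with any number of frequencies, satisfies $\big||T(z)|^2-|z|^2\big|\le2\log u$. If the reward of $G(z)$ is $\mathbf 1\{|z|>\varrho_0\}$, its gain is at most $\log u/\sqrt{\pi(D-2)}$.*

Take $D=65{,}536$ and $[\ell,u]=[0.1704,e^2]$, and give this event base probability $(1-\ell)/(u-\ell)$. RATIO gains less than $0.0045$, while three blocks gain $0.734$. This is a constructed reward, and it makes no prediction about learned reward models.

## 6 Conclusion

One fixed smooth twist and two scalar maps reach every distribution that the event bounds permit, in every dimension. The absolute constants are not optimized, and the theorems do not show that the scalar maps are easy to learn. They show that neither invertibility nor bounded depth costs any reward.

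## A PROOF OF THE UNIFORM SPECTRAL GAP

This appendix proves Theorem 3. Appendix A.1 defines $\Sigma$, Appendix A.2 passes from $\Sigma$ to Givens layers, and Appendix A.3 shows that some layer moves each vector.

### A.1 Three known results and the generating set

**(F1)** (Kassabov, 2007.) Every alternating group $\mathrm{Alt}(D)$ has a subset of size at most $C$ with the following property. In every unitary representation without nonzero invariant vectors, each vector $v$ is moved a distance at least $c\|v\|$ by some member of the subset.

**(F2)** (Drinfeld, 1984.) Some finite subset of $SO(3)$ has the same property for all nontrivial continuous irreducible representations of $SO(3)$.

**(F3)** (Maslen, 2003; see also Carlen et al., 2003.) Kac's walk on $SO(D)$ has spectral gap $\frac{D+2}{2D(D-1)}$. Explicitly, let $\pi$ be as in Theorem 3. For a pair $e$ of coordinates, let $Q_e$ project onto the orthogonal complement of the vectors fixed by all rotations in the plane $e$. Then
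$$\binom D2^{-1}\sum_eQ_e\succeq\frac{D+2}{2D(D-1)}\,I .$$

We also use the identity
$$\Big\|\frac1n\sum_iv_i\Big\|^2=1-\frac1{n^2}\sum_{i<j}\|v_i-v_j\|^2\qquad\text{for unit vectors }v_1,\dots,v_n.\tag{3}$$

Every element of $SO(3)$ is a product of two half-turns. After halving $c$, we may therefore take the set in (F2) to consist of involutions $b_1,\dots,b_r$, with $r$ an absolute constant.

Let $m=\lfloor D/3\rfloor$ and fix $m$ disjoint coordinate triples. For $S\subset\{1,\dots,m\}$, let $b_j^S$ act as $b_j$ on the triples indexed by $S$ and as the identity elsewhere. Let $\Sigma$ consist of:

- the identity;
- the permutation matrices from (F1);
- the matrices $b_j^{\{1\}}$ and $b_j^{S_0}$ for $j\le r$, where $S_0$ is a fixed set of size $\lfloor m/2\rfloor$.

If $m\le2$, include all the $b_j^S$. In every case $|\Sigma|\le C$.

### A.2 The generators control the Givens layers

Fix $\pi$ and a unit vector $v$. Write $\delta(U)=\|\pi(U)v-v\|$ and $\delta=\max_{U\in\Sigma}\delta(U)$. Then $\delta(UV)\le\delta(U)+\delta(V)$ and $\delta(U^{-1})=\delta(U)$.

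**Even permutations.** By (F1), $v$ is within $C\delta$ of its projection onto the vectors fixed by $\mathrm{Alt}(D)$. Hence $\delta(U)\le C\delta$ for every even permutation matrix $U$.

**Half-turns on any subset.** Suppose $m\ge3$. Even permutations of the triples are even on coordinates, and they act transitively on subsets of size $|S_0|$. So $\delta(b_j^S)\le C\delta$ when $|S|=|S_0|$.

Every set of even size $2s$ is a symmetric difference of two sets of size $|S_0|$. To see this, split it in half and add the same $|S_0|-s$ outside elements to each half. There are enough outside elements because $|S_0|+s\le m$. Every set of odd size differs from an even one by $\{1\}$. Since $b_j^Sb_j^{S'}=b_j^{S\triangle S'}$, we obtain $\delta(b_j^S)\le C\delta$ for all $S$. For $m\le2$ this holds by the definition of $\Sigma$.

**The group $SO(3)^m$.** Let $\nu$ be the law of $b_1^{\xi_1}\cdots b_r^{\xi_r}$ for independent fair bits $\xi_j$. The identity and every $b_j$ occur among these $2^r$ products. By (F2) and (3), averaging over $\nu$ has norm at most $1-c$ in every nontrivial irreducible representation of $SO(3)$.

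Irreducible representations of $SO(3)^m$ are tensor products. Averaging over $\nu^{\otimes m}$ thus has norm at most $1-c$ in each nontrivial one. A sample from $\nu^{\otimes m}$ has the form $b_1^{S_1}\cdots b_r^{S_r}$, so it moves $v$ by at most $C\delta$. If $v_0$ is the projection of $v$ onto the vectors fixed by $SO(3)^m$, then
$$c\|v-v_0\|\le\Big\|v-\int\pi(U)v\,d\nu^{\otimes m}(U)\Big\|\le C\delta .$$
Hence $\delta(U)\le C\delta$ on all of $SO(3)^m$.

**Givens layers.** Let $\mathcal M$ be a set of $m$ disjoint coordinate pairs. Some permutation carries these pairs into distinct triples. We can make it even by exchanging the two members of one pair. Every product of rotations in the planes of $\mathcal M$ is therefore conjugate, by an even permutation, to an element of $SO(3)^m$. Averaging over all such products gives
$$\|(I-P_{\mathcal M})v\|\le C\delta,\qquad P_{\mathcal M}=\prod_{e\in\mathcal M}(I-Q_e).\tag{4}$$

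### A.3 A random layer moves every vector

Choose $\mathcal M$ uniformly, and put $J=\sum_{e\in\mathcal M}Q_e$ and $H=\mathbb EJ$. Since $m\ge D/5$, (F3) gives $H\succeq I/10$. We claim that
$$\mathbb EJ^2\preceq3H+3H^2\preceq33H^2.\tag{5}$$

For $m=1$ we have $\mathbb EJ^2=H$. For $m\ge2$, set $n_1=\binom D2$ and $n_2=\binom{D-2}2$. Summing over ordered pairs $(e,e')$,
$$\mathbb EJ^2=H+\frac{m(m-1)}{n_1n_2}\sum_{e\cap e'=\emptyset}Q_eQ_{e'} .$$
Each $e$ meets $2(D-2)$ other pairs. For these we use $-(Q_eQ_{e'}+Q_{e'}Q_e)\preceq Q_e+Q_{e'}$, which follows from $(Q_e+Q_{e'})^2\succeq0$. Thus
$$\sum_{e\cap e'=\emptyset}Q_eQ_{e'}\preceq\Big(\sum_eQ_e\Big)^2+2(D-2)\sum_eQ_e .$$
Substituting $\sum_eQ_e=n_1H/m$ gives
$$\mathbb EJ^2\preceq H+\frac{n_1}{n_2}H^2+\frac{4(m-1)}{D-3}H .$$
Here $D\ge6$, so the two fractions are at most $5/2$ and $4/3$. This proves (5).

Let $w=H^{-1}v$. Projections for disjoint pairs commute, so $P_{\mathcal M}J=0$. By Cauchy–Schwarz, (4), and (5),
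$$1=\langle v,Hw\rangle=\mathbb E\langle(I-P_{\mathcal M})v,Jw\rangle\le C\delta\,\langle w,(\mathbb EJ^2)w\rangle^{1/2}\le\sqrt{33}\,C\delta .$$
Hence $\delta\ge c$ for every unit vector $v$. Since $I\in\Sigma$ and $|\Sigma|\le C$, identity (3) proves Theorem 3. □

## B PROOF OF THE THREE-BLOCK REPRESENTATION

Appendices B.1 and B.2 analyze the two kinds of block. Appendix B.3 solves (1), and Appendix B.4 makes the solution smooth.

We use one standard estimate. Evaluating the $\chi^2_n$ density $p_n$ at its mode and applying Stirling's bound gives
$$\sup p_n\le(4\pi(n-2))^{-1/2}\qquad(n\ge3).\tag{6}$$

### B.1 One radial block

**Lemma 7 (Matching along rays).** *Let $p,q$ be ratios with values in $[a,b]$, where $a>0$, whose ray averages agree almost everywhere. Some radial block $K$ takes $p\gamma$ to $q\gamma$ and has slopes between $\inf p/\sup q$ and $\sup p/\inf q$.*

*If $p,q$ are smooth and $|p|_1,|q|_1\le M'$, then $K$ is a smooth diffeomorphism away from the origin. Both $K$ and $K^{-1}$ are Lipschitz with constant $2k^2+4k^3M'/a$, where $k=b/a$.*

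*Proof.* Define $S=S_\theta(t)$ by
$$\int_0^Sq(\theta,s)\,ds=\int_0^tp(\theta,s)\,ds,\tag{7}$$
using the identity map on the null set of rays whose averages differ. This gives the pushforward and the slopes. In the smooth case the implicit function theorem gives smoothness.

For the Lipschitz bound, write $\varrho=F^{-1}(t)$ and $\tilde\varrho=F^{-1}(S)$. The slope bounds put $S/t$ and $(1-S)/(1-t)$ in $[1/k,k]$. Since $F'$ is log-concave, $\iota=F'\circ F^{-1}$ is positive and concave, so $\iota(S)\ge\iota(t)/k$. Consequently
$$\partial_\varrho\tilde\varrho=S_\theta'(t)\,\iota(t)/\iota(S)\le k^2,\qquad\tilde\varrho\le k^2\varrho .$$
Differentiating (7) in $\theta$, and doing the same for the complementary integrals, gives
$$|\nabla_\theta S|\le(2kM'/a)\min\{S,1-S\}.$$

We also have $\min\{F(x),1-F(x)\}\le2xF'(x)$. Below the mode $\sqrt{D-1}$ this holds because $F'$ increases. Above the mode, $(\log F')''\le-1$ gives $1-F(x)\le\sqrt{\pi/2}\,F'(x)$, and $x\ge1$. It follows that $|\nabla_\theta\tilde\varrho|\le4kM'\tilde\varrho/a$. Therefore
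$$\|DK\|\le\partial_\varrho\tilde\varrho+\frac{\tilde\varrho+|\nabla_\theta\tilde\varrho|}{\varrho}\le2k^2+4k^3M'/a .$$
The map is continuous at the origin, so the bound is global. Exchanging $p$ and $q$ treats the inverse. □

### B.2 The twist

Put $\lambda=\varepsilon/(2\sqrt\kappa)\le1/4$. Take the least $n$ with $(1-c)^n\le\lambda/2$, where $c$ is the constant in Theorem 3. List all words of length $n$ in $\Sigma$, with multiplicity, as $U_1=I,U_2,\dots,U_N$. Then $N\le(\kappa/\varepsilon)^C$, and
$$\bar A\varphi=\frac1N\sum_i\varphi\circ U_i$$
has norm at most $\lambda/2$ on mean-zero functions in $L^2(\sigma)$.

Divide $[0,1]$ into $N$ equal intervals. On the first fraction $1-\lambda/2$ of interval $i$, called its *plateau*, set $R=U_i$. Write $U_{i+1}=U_ie^{X_i}$ with $X_i$ skew-symmetric and $\|X_i\|\le\pi$, where $U_{N+1}=U_1$. On the rest of the interval follow $U_ie^{sX_i}$, with $s$ rising smoothly from 0 to 1 and flat at both ends.

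The resulting path is smooth and periodic, with speed at most $CN/\lambda\le(\kappa/\varepsilon)^C$. The operator (2) is $(1-\lambda/2)\bar A$ plus $\lambda/2$ times a contraction. Its norm on mean-zero functions is therefore at most $\lambda$.

By (6), $\varrho F'(\varrho)=2D\,p_{D+2}(\varrho^2)\le\sqrt D$. Hence $W(z)=R(F(|z|))z$ and its inverse have Lipschitz constant at most $1+\sqrt D\sup_t\|R'(t)\|$.

### B.3 Solving the marginal equations

**Lemma 8 (Exact routing).** *Let $g:\mathbb S^{D-1}\to[\ell,u]$ have mean one, and let $0<a<\ell$ and $b>u$. Suppose that $A$ has norm at most $\lambda$ on mean-zero functions, and that*
$$\lambda(b-a)\le2\sqrt{(b-u)(\ell-a)}.\tag{8}$$
*Then some Borel $h$ with $a\le h\le b$ satisfies (1) almost everywhere.*

*Proof.* Let $(\theta,t)\sim\sigma\otimes dt$ and $\theta'=R(t)\theta$. We first show that all Borel sets $E,E'$ satisfy
$$\int_{E'}g\,d\sigma-\sigma(E)\le b\Pr(\theta\notin E,\ \theta'\in E')-a\Pr(\theta\in E,\ \theta'\notin E').\tag{9}$$
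Put $p=\sigma(E)$, $q=\sigma(E')$, $x=(1-p)q$, and $y=p(1-q)$. The left side equals
$$(1-p)\int_{E'}g\,d\sigma-p\int_{(E')^c}g\,d\sigma\le ux-\ell y .$$
Let $\Delta=\langle\mathbf 1_E-p,A(\mathbf 1_{E'}-q)\rangle$, so that $|\Delta|\le\lambda\sqrt{xy}$. The right side of (9) equals $b(x-\Delta)-a(y-\Delta)$. It exceeds the left side by at least
$$(b-u)x+(\ell-a)y-\lambda(b-a)\sqrt{xy}.$$
This is nonnegative by (8) and the arithmetic–geometric mean inequality.

The set $\{a\le h\le b\}$ is convex and weakly compact in $L^2$. So is its image under the pair of integrals in (1). If $(1,g)$ were outside this image, separation would give real $\varphi,\psi\in L^2(\sigma)$ with
$$\int(\psi g-\varphi)\,d\sigma>\max_{a\le h\le b}\mathbb E\big[h\,(\psi(\theta')-\varphi(\theta))\big].$$
The maximum equals
$$b\,\mathbb E(\psi(\theta')-\varphi(\theta))_+-a\,\mathbb E(\varphi(\theta)-\psi(\theta'))_+ .$$
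Apply (9) to $E=\{\varphi>s\}$ and $E'=\{\psi>s\}$, and integrate over $s\in\mathbb R$. This gives the opposite inequality, a contradiction. □

Take $a=(1-\varepsilon/2)\ell$ and $b=(1+\varepsilon/2)u$. Then $\lambda(b-a)\le2u\lambda=\varepsilon\sqrt{u\ell}$, which is (8). Let $h_0$ be the resulting solution for the ray average $g$ of $f$.

By Lemma 7, choose $K_1$ to take the ratio $1$ to $h_0$, and $K_2$ to take $h_0(R(t)^{-1}\theta,t)$ to $f$. This proves the representation in Theorem 1, together with (a).

### B.4 Smooth targets have smooth solutions

Let $f$ be smooth. Then $g$ is smooth and $|g|_1,|g|_2\le M$. We smooth $h_0$, and then remove the resulting error with a linear correction.

**Smoothing.** Let $\mathsf P_s$ be the heat semigroup on the sphere. It is Markov, commutes with rotations, and satisfies $|\mathsf P_s\varphi|_1\le\|\varphi\|_\infty/\sqrt{2s}$ (Bakry et al., 2014, Section 4.7). The Laplacian at a point is a sum of $D-1$ second derivatives along great circles. Hence $\|\mathsf P_sg-g\|_\infty\le sDM$.

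Apply $\mathsf P_s$ to $h_0$ in the variable $\theta$. The result solves (1) with $\mathsf P_sg$ in place of $g$, and each of its angular seminorms is finite. Mollify it periodically in $t$, and call the result $h_1$. This function is smooth, lies in $[a,b]$, has ray average one, and satisfies $|h_1|_1\le b/\sqrt{2s}$.

Put $g_1(\theta)=\int h_1(R(t)^{-1}\theta,t)\,dt$. As the width of the mollifier tends to zero, $g_1\to\mathsf P_sg$ in every seminorm, because $R$ is uniformly continuous. We can therefore arrange that the smooth mean-zero error $e=g-g_1$ satisfies
$$\|e\|_\infty\le2sDM,\qquad|e|_1,|e|_2\le3M.\tag{10}$$

**Decay of the error.** Let $e_n=(A^*A)^ne$. The operator $A^*A$ is an average of rotations, so $|e_n|_j\le|e|_j$ for all $j\ge0$. Also $\|e_n\|_2\le16^{-n}\|e\|_\infty$, and $\|e\|_\infty\le3\pi M$.

A cap of Euclidean radius $\eta\le1$ has measure at least $(\eta/3)^D$, by the standard covering bound. Comparing $e_n$ at the center of a cap with its average over the cap gives
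$$\|e_n\|_\infty\le CM\big(\eta+(3/\eta)^{D/2}16^{-n}\big).$$
Take $\eta=2^{-n/D}$ when $n\ge D$, and use $\|e_n\|_\infty\le3\pi M$ otherwise. This yields
$$\|e_n\|_\infty\le CM2^{-n/D}.\tag{11}$$

Landau's inequality along one-parameter groups gives $|e_n|_j^2\le4|e_n|_{j-1}|e_n|_{j+1}$ for $j\ge1$. By induction on $j$, every seminorm of $e_n$ decays geometrically. Thus $\psi=\sum_{n\ge0}e_n$ is smooth and solves $(I-A^*A)\psi=e$. Taking the geometric mean of the sup-norm bounds (10) and (11), and using Landau's inequality at $j=1$, we obtain
$$\|\psi\|_\infty\le CD^{3/2}M\sqrt s,\qquad|\psi|_1\le CDM .$$

**The correction.** Define
$$h(\theta,t)=h_1(\theta,t)+\psi(R(t)\theta)-A\psi(\theta).$$
The added terms contribute $0$ to the first integral in (1), and $\psi-A^*A\psi=e$ to the second. So $h$ solves (1) exactly.

Choose $\sqrt s=c\varepsilon\ell/(D^{3/2}M)$, with $c$ small enough that $2\|\psi\|_\infty\le\varepsilon\ell/2$. Then
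$$(1-\varepsilon)\ell\le h\le(1+\varepsilon)u,\qquad|h|_1\le C\kappa D^{3/2}M/\varepsilon .$$
Use $h$ in place of $h_0$. Twisting does not change the angular seminorms, and $1/\ell\le\kappa$. Lemma 7 and Appendix B.2 now give (b), which completes the proof of Theorem 1. □

## C WHAT TWO BLOCKS CAN DO

Radial blocks preserve the law of the direction. Together with Lemma 7, this shows that $f\gamma=(W\circ K)_\#\gamma$ for some $K$ if and only if
$$\int_0^1f(R(t)\theta,t)\,dt=1\quad\text{for almost every }\theta.\tag{12}$$
Let $\Pi_j$ project onto the spherical harmonics of degree $j$. These spaces are finite-dimensional and rotation invariant.

### C.1 A measurable twist always exists

Let $\nu_k$ be the probability on $SO(D)$ whose density with respect to Haar measure is proportional to $(D+\operatorname{tr}U)^{n_k}$. Take $n_0=0$. For $k\ge1$, take $n_k$ so large that $\int\|U-I\|\,d\nu_k\le2^{-k}$. This is possible because the trace is maximal only at $I$.

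Put $B_k\varphi=\int\varphi\circ U\,d\nu_k(U)$. For a fixed $\theta_0$, a change of variable shows that $B_k\varphi(V\theta_0)$ is a polynomial of degree at most $n_k$ in the entries of $V\in SO(D)$. So $B_k$ has finite rank. It commutes with every $\Pi_j$, so there are integers $0=d_0<d_1<\cdots$ with $B_k\Pi_j=0$ for $j>d_k$.

Starting from $R_{-1}=I$, we construct Borel paths $R_k=R_{k-1}V_k$. Write $v_k(t)=f(R_k(t)\,\cdot\,,t)$. We will ensure
$$\Pi_j\int v_k\,dt=0\quad(1\le j\le d_{k+1}),\qquad\int\|V_k-I\|\,dt=\int\|U-I\|\,d\nu_k.\tag{13}$$

By Carathéodory's theorem, some finitely supported probability $\sum_i\alpha_i\delta_{O_i}$ agrees with $\nu_k$ on the function $\|U-I\|$ and on the action on harmonics of degree at most $d_{k+1}$. Lyapunov's convexity theorem (Dvoretzky et al., 1951) gives a Borel partition $(E_i)$ of $[0,1]$ with
$$|E_i|=\alpha_i,\qquad\int_{E_i}\Pi_jv_{k-1}\,dt=\alpha_i\int_0^1\Pi_jv_{k-1}\,dt\quad(j\le d_{k+1}).$$
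Set $V_k=O_i$ on $E_i$. For $j\le d_{k+1}$ we then have
$$\Pi_j\int v_k\,dt=B_k\Pi_j\int v_{k-1}\,dt .$$
The right side vanishes for $1\le j\le d_k$ by induction, and for $j>d_k$ by the choice of $d_k$. This proves (13).

By (13), $\sum_k\|V_k(t)-I\|<\infty$ for almost every $t$. Hence $R_k$ converges almost everywhere to a Borel path $R$. By dominated convergence in each harmonic space, the integral in (12) has no component of positive degree. Its mean is one, so (12) holds. This proves Theorem 2(a). □

### C.2 One smooth target rules out every point of continuity

We use the fact that a function with only high frequencies can keep one sign on a large set (compare Logan, 1965). Specifically, for every $d\ge0$ there is a polynomial $P$, positive on $[0,1]$, such that $P(\langle\cdot,\theta_0\rangle)$ has no harmonics of degree at most $d$.

To construct it, give $[-1,1]$ the law of $\langle\theta,\theta_0\rangle$. Choose a polynomial $q$ of degree at most $d$ so that $1-(-x)_+q(x)$ is orthogonal to all polynomials of degree at most $d$. This is a linear system with a positive definite Gram matrix. The resulting continuous function equals one on $[0,1]$. Approximate it uniformly by polynomials, and subtract their projections onto degrees at most $d$. These projections tend to zero uniformly, so a close enough approximation gives $P$.

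Repeating this gives polynomials $P_1,P_2,\dots$ whose harmonic degrees form disjoint finite sets of positive integers. Enumerate the pairs $(\chi_j,\theta_j)$ in which $\theta_j$ belongs to a countable dense set of directions and $\chi_j$ belongs to a countable family of nonzero, nonnegative smooth bumps. Choose the family so that every subinterval of $(0,1)$ contains the compact support of one of them. Define
$$f(\theta,t)=1+\sum_jc_j\,\chi_j(t)\,P_j(\langle\theta,\theta_j\rangle).$$
If $c_j>0$ decreases fast enough, $f$ is smooth and admissible.

Suppose (12) holds. Projecting onto the degrees of $P_j$ gives
$$\int\chi_j(t)\,P_j(\langle R(t)\theta,\theta_j\rangle)\,dt=0\qquad\text{for every }j\text{ and }\theta .$$
If $R$ is continuous at $t_0\in(0,1)$, fix $\theta$ and choose $j$ with $\theta_j$ close to $R(t_0)\theta$ and $\chi_j$ supported close to $t_0$. Then $\langle R(t)\theta,\theta_j\rangle>0$ on that support, so the integral is positive. This is a contradiction.

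In particular, (12) fails for $R\equiv I$, so the direction is not uniform under $f\gamma$. It is uniform under $(K\circ W)_\#\gamma=K_\#\gamma$, which excludes the other order. This proves Theorem 2(b). □

## D THE PARAMETRIZATION AND THE COMPARISON WITH RATIO

### D.1 Proof of Proposition 4

**The rule.** Let $g$ be the ray average of $\varphi$, and put $g_+=(g-1)_+$ and $g_-=(1-g)_+$. With $U_i$ and $\bar A$ from Appendix B.2, define
$$w_i(\theta)=\frac{g_-(\theta)\,g_+(U_i\theta)}{\max\{\bar Ag_+(\theta),\ \bar A^*g_-(U_i\theta)\}},$$
where $0/0=0$. The denominator acts as a flux limiter in the sense of Zalesak (1979). It guarantees
$$\mathrm{out}(\theta):=\frac1N\sum_iw_i(\theta)\le g_-(\theta),\qquad\mathrm{in}(\theta):=\frac1N\sum_iw_i(U_i^{-1}\theta)\le g_+(\theta).$$
Let $\beta_i$ be a bounded probability density supported on the $i$th plateau, and set
$$h(\theta,t)=\ell+(1-\ell-\mathrm{out}(\theta))\,\beta_1(t)+\frac1N\sum_iw_i(\theta)\beta_i(t).$$
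Since $g_-\le1-\ell$, we have $h\ge\ell$. Since $U_1=I$, the function $h$ solves (1) with $\tilde g=1-\mathrm{out}+\mathrm{in}$ in place of $g$. At every direction, $\tilde g$ lies between $1$ and $g$.

Define the output ratio by
$$\tilde f=\begin{cases}\ell+(\varphi-\ell)\dfrac{\tilde g-\ell}{g-\ell}&\text{if }\tilde g<g,\\[2mm] u-(u-\varphi)\dfrac{u-\tilde g}{u-g}&\text{if }\tilde g>g,\\[2mm]\varphi&\text{if }\tilde g=g.\end{cases}$$
It lies in $[\ell,u]$ and has ray average $\tilde g$. Equation (7) supplies the two radial blocks. Evaluating these formulas at a point, in either direction, involves $O(N^2)$ rays.

**The error.** Suppose $\int\varphi\,d\gamma=1$, and put $\mu=\int g_+\,d\sigma=\int g_-\,d\sigma$. On each ray $\tilde f-\varphi$ has one sign. The total variation distance is therefore
$$\tfrac12\|\tilde g-g\|_1=\mu-\mathbb Ew_i(\theta),$$
with $i$ and $\theta$ uniform. Let $\zeta=\lambda\sqrt u/2\le\varepsilon/4$. If $\mu\le4\zeta$ we are done, so assume $\mu>4\zeta$.

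Write $\omega=g_-(\theta)g_+(U_i\theta)$, $X=\bar Ag_+(\theta)$, and $Y=\bar A^*g_-(U_i\theta)$. We have $\|g_+\|_2^2\le u\mu$ and $\|g_-\|_2^2\le\mu$. The norm bound on $\bar A$ gives $\mathbb E\omega\ge\mu^2-\zeta\mu$ and
$$\mathbb E[\omega|X-\mu|]=\int g_-X|X-\mu|\,d\sigma\le\|X-\mu\|_2^2+\mu\|g_-\|_2\|X-\mu\|_2\le\zeta^2\mu+\zeta\mu^2 .$$
The same bound holds for $Y$, using $g_+\le u$. By convexity of $1/x$, wherever $\omega>0$,
$$\frac1{\max\{X,Y\}}\ge\frac1\mu-\frac{|X-\mu|+|Y-\mu|}{\mu^2}.$$
Multiplying by $\omega$ and taking expectations gives $\mathbb Ew_i(\theta)\ge\mu-3\zeta-2\zeta^2/\mu\ge\mu-\varepsilon$. □

### D.2 Proof of Proposition 6

RATIO's permutations and rotations preserve the norm. Each of its CDF maps sends a coordinate $\Phi^{-1}(v)$ to $\Phi^{-1}(S(v))$, where $\Phi$ is the standard normal CDF, $S$ fixes $0$ and $1$, and $|S'-1|\le w<1$. Hence $|S(v)-v|\le w\min\{v,1-v\}$.

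Mills' inequality gives
$$\Big|\frac d{dv}\Phi^{-1}(v)^2\Big|\le\frac2{\min\{v,1-v\}} .$$
Integrating from $v$ to $S(v)$, the square of the coordinate changes by at most
$$2\int_0^1\frac{w}{1-sw}\,ds=-2\log(1-w).$$
In block $m$ the numbers $w$ sum to at most the budget $\alpha_m$, so $\prod(1-w)\ge1-\alpha_m$. RATIO's upper factor is $u=\prod_m(1-\alpha_m)^{-1}$. The squared norm therefore changes by at most $2\log u$ in total.

The reward can increase only when $|Z|^2\in[\varrho_0^2-2\log u,\ \varrho_0^2]$. By (6), this event has probability at most $\log u/\sqrt{\pi(D-2)}$. □
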